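\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\BB}{\mathbb B}
\newcommand{\h}{\mathfrak h}
\newcommand{\J}{\mathbf J}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{\bf Certifying the stability of Poisson systems from noisy data:\\ converse energy--Casimir theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of certifying from data that a given equilibrium is Lyapunov stable is studied on a known $d$-dimensional Poisson manifold. The unknown Hamiltonian lies in a Sobolev ball of order $s>d/2+2$ and is observed through noisy values of its vector field. The certifiable equilibria are determined in two settings. In the first, the transverse Poisson structure is linearizable and the symplectic leaf has dimension at least six. Certification is then possible exactly when the leafwise Hessian is definite and the isotropy Lie algebra is compact modulo an exponentially contracted ideal. In the second, the transverse structure only needs an invariant measure of full support, but the leaf has dimension larger than $8s-4d$. Certification is then possible exactly when the conservation of energy and of the leaves confines the motion for all nearby Hamiltonians. In both settings, one test based on structure-preserving kernel regression certifies every certifiable equilibrium. The results follow from two converses to the energy--Casimir method, which hold for $C^\infty$-small perturbations in the first setting and in finite differentiability in the second.
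\end{abstract}

\tableofcontents

\section{Introduction}

One of the main uses of Poisson geometry in mechanics is to prove that steady motions of rigid bodies, fluids, and plasmas are stable for all time \cite{HMRW}. Such conclusions cannot be obtained by simulation. They are also a main reason to preserve the Poisson structure when the Hamiltonian has to be learned from measurements. It is therefore natural to ask which of them can be drawn from a finite and noisy dataset.

Hu, Ortega, and Yin \cite{HOY} introduced a kernel ridge estimator for Hamiltonians on Poisson manifolds. They bounded the error of the learned flow on finite time intervals and left open the relation between learnability and qualitative properties such as stability. Later work treats trajectory data \cite{HMOV} and unknown Lie--Poisson brackets \cite{FG}. Lyapunov functions have been estimated from noisy data for attracting equilibria \cite{GHRW}. An equilibrium on a symplectic leaf of positive dimension is never attracting, and its stability is usually proved by the energy--Casimir or energy--momentum methods \cite{HMRW,Pat92,Mon,LS,OR}. These require a definite Hessian and, at singular points of the Poisson tensor, a further hypothesis such as compactness of an isotropy group. Patrick, Roberts, and Wulff \cite{PRW} gave a topological test that they believed to be the sharpest general one, and predicted Arnold drift in examples where it fails. Other sources of stability are transverse contraction \cite{OPR} and, in low dimensions, KAM tori \cite{Pat03,PRW08}. In the converse direction, Douady \cite{Dou} destabilized elliptic points of symplectic systems by $C^\infty$-small perturbations; see \cite{Fay,FPSS} for the analytic category.

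This paper {\it determines, for two large classes of Poisson structures and on leaves of sufficiently high dimension, exactly which equilibria can be certified as stable from noisy data}. Three features of the results deserve mention.

First, they identify a benefit of structure preservation. A learner that does not know that the vector field is Hamiltonian can certify none of these equilibria. A test built on the estimator of \cite{HOY} certifies all those that any method can certify, with no source or coercivity condition.

Second, the negative part is a statement about Poisson dynamics. It shows that the compactness hypothesis of the energy--momentum method is necessary for robust stability, up to contracted directions, for every Lie algebra that occurs as a linear transverse structure. The difficult case is that of a definite Hessian. The equilibrium is then stable on its own leaf, so the symplectic instability theorems do not apply to it.

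Finally, the second class allows arbitrary singularities and arbitrary transverse dynamics. No integrable approximation is available there. We obtain escaping orbits from a volume growth argument, and use the oscillations along the leaf as a clock that turns a time-dependent control into an autonomous perturbation.

\paragraph{Main Results.}
Let $z_0$ be a known equilibrium on a leaf of dimension $2n$ of a $d$-dimensional Poisson manifold $P$. The data are
\begin{equation}\label{data}
\mathbf X^{(i)}=X_H(\mathbf Z^{(i)})+\boldsymbol\eps^{(i)},\qquad i=1,\dots,N,
\end{equation}
where the noise is Gaussian and $H$ lies in a Sobolev ball of order $s>d/2+2$. We call $H$ {\bfi certifiable} if some test accepts it with probability tending to one, while accepting each unstable Hamiltonian in the ball with probability at most a prescribed $\alpha$. The paper is organized as follows.

\begin{enumerate}[leftmargin=*]
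\item Section \ref{prelim} introduces the stability criteria and a normal form.

\item Section \ref{cert} constructs the kernel test and characterizes the certifiable Hamiltonians (Theorem \ref{main}). For linearizable transverse structures with compact isotropy, it also finds the optimal order of the sample size.

\item Section \ref{converse} proves the two converse theorems on which the characterization rests. Theorem \ref{linear} treats linearizable transverse structures. For $n\geq3$, stability persists under $C^\infty$-small perturbations if and only if the leafwise Hessian is definite and the isotropy algebra is compact modulo a contracted ideal. Theorem \ref{general} treats transverse structures with an invariant measure of full support, which include those of all unimodular Poisson manifolds. For $k\geq2$ and $n>2k$, stability persists under $C^k$-small perturbations if and only if the energy and the leaves confine the motion for all $C^2$-close Hamiltonians. The same holds in $H^s$ for $n>4s-2d$.

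\item Section \ref{examples} contains examples. In particular, the steady vertical motions of the underwater vehicle are not certifiable for any Hamiltonian.
\end{enumerate}

\section{Preliminaries on Poisson equilibria}\label{prelim}

\subsection{Transverse structures and stability criteria}

Let $B$ be the Poisson tensor of $P$, with the convention $X_H[F]=\{F,H\}$ and $X_H=B^\sharp\mathbf dH$. By the splitting theorem \cite{Wei}, there are coordinates $z=(x,\nu)\in\R^{2n}\times\h^*$ centered at $z_0$ in which $B$ is the sum of the canonical tensor in $x=(q,p)$ and a {\bfi transverse structure} $B_\perp(\nu)$ with $B_\perp(0)=0$. The linear part of $B_\perp$ is the Lie--Poisson structure $\{\eta,\zeta\}=[\eta,\zeta]$ of the {\bfi isotropy algebra} $\h$. We write $\BB_\rho$ for open coordinate balls at the origin and $I_j=(q_j^2+p_j^2)/2$, with angles $\theta_j$ such that $\{\theta_j,I_j\}=1$.

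\begin{definition}
The transverse structure is {\bfi linearizable} if the coordinates can be chosen so that $B_\perp$ is linear. It is {\bfi conservative} if a neighborhood of $0$ in $\h^*$ carries a finite Borel measure that is positive on nonempty open sets and invariant under compactly supported Hamiltonian isotopies.
\end{definition}

Linearizability holds at regular points. It also holds at every {\bfi split} point $\mu$ of the dual of a Lie algebra $\mathfrak g$, that is, when $\mathfrak g_\mu$ has a $\mathfrak g_\mu$-invariant complement \cite{Wei,PRW}. The transverse structure is conservative if $P$ is unimodular, since an invariant density does not depend on $x$. It is also conservative if its properly embedded leaves are dense, as one sees by summing countably many weighted Liouville measures.

Let $\mathcal E$ be the space of $C^2$ functions with $X_H(z_0)=0$. We normalize $H(z_0)=0$ when convenient, and call $H\in\mathcal E$ {\bfi stable} if $z_0$ is Lyapunov stable in forward time. Set
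\[
S:=\partial_x^2H(z_0),\qquad \xi:=\partial_\nu H(z_0)\in\h .
\]
Write $\h=\h_-\oplus\h_0\oplus\h_+$, according to the sign of the real parts of the eigenvalues of $\ad_\xi$. When $B_\perp$ is linear,
\begin{equation}\label{LP}
\dot\nu=-\nu\circ\ad_{\partial_\nu H}.
\end{equation}
Hence $\h_-\neq0$ implies instability. If $\h_-=0$, then $\h_+$ is an ideal and $\h/\h_+\simeq\h_0$. A Lie algebra is {\bfi compact} if it has an invariant inner product. Consider the conditions
\begin{description}
\item[(D)] $S$ is positive or negative definite.
\item[(C)] $\h_-=0$ and $\h_0$ is compact.
\end{description}
If $\h$ is unimodular, then (C) says that $\h$ is compact. The next result combines standard arguments \cite{OR,OPR}.

\begin{proposition}\label{suff}
If the transverse structure is linearizable, then {\rm(D)} and {\rm(C)} together define a $C^2$-open set of stable Hamiltonians in $\mathcal E$.
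\end{proposition}

\begin{proof}
For $\xi'$ near $\xi$, the spectrum of $\ad_{\xi'}$ lies in the open right half-plane on the ideal $\h_+$ and is imaginary on the compact quotient. This proves openness. Let $w=\nu|_{\h_+}$ and $u=\nu|_{\h_0}$. By \eqref{LP}, $w$ solves a linear equation whose matrix is close to a fixed Hurwitz matrix. Thus $|w(t)|\leq Ce^{-ct}|w(0)|$ while the orbit stays near $z_0$. For an invariant norm on $\h_0^*$, \eqref{LP} gives $\frac d{dt}|u|^2\leq C|u||w|$. Therefore $|\nu(t)|\leq C|\nu(0)|$. By (D) and the conservation of energy, $c|x(t)|^2\leq|H(z(0))|+C|\nu(0)|$. Stability follows.
\end{proof}

\begin{definition}
A Hamiltonian $H\in\mathcal E$ is {\bfi confining} if every neighborhood $U$ of $z_0$ contains a neighborhood $V$ with the following property: each piecewise $C^1$ path that starts in $V$, and lies in one symplectic leaf and one level set of $H$, stays in $U$. It is {\bfi robustly confining} if all $C^2$-close elements of $\mathcal E$ are confining.
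\end{definition}

Confining Hamiltonians are stable. Confinement is what the energy--Casimir method and its topological refinement establish \cite[Lemma 2.3]{PRW}.

\subsection{Robust stability and normal forms}

A smooth $H\in\mathcal E$ is {\bfi robustly stable} if there are $k,\rho,\eps$ such that $H+F$ is stable for all smooth $F\in\mathcal E$ with $\|F\|_{C^k(\BB_\rho)}<\eps$. This property is open. By a cutoff argument it depends only on the germ of $H$, and it is preserved, with the same $k$, by local Poisson diffeomorphisms that fix $z_0$.

\begin{remark}[{\bf Restriction}]\label{restr}\normalfont
Robust stability passes to the leaf $\{\nu=0\}$. If $B_\perp$ is linear, it passes to $\R^{2n}\times(\h/\mathfrak i)^*$ for every ideal $\mathfrak i$. Indeed, these are Poisson subspaces, and perturbations extend by a linear projection. Suppose, again with $B_\perp$ linear, that a compact group $A$ acts on each factor by linear Poisson maps and preserves $H$. Robust stability then passes to the fixed space $(\R^{2n})^A\times(\h^A)^*$. Perturbations extend invariantly by the averaging projection, and on the fixed space the flow of an invariant Hamiltonian is the flow of its restriction.
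\end{remark}

Let $\{\cdot,\cdot\}_0$ be the bracket in which $B_\perp$ is replaced by its linear part, and let $H_2=\frac12S(x,x)+\langle\nu,\xi\rangle$. The following version of the Birkhoff normal form is proved in Appendix \ref{appNF}.

\begin{lemma}\label{NF}
Let $H\in\mathcal E$ be smooth. Let a torus act on each factor by linear Poisson maps that preserve $H_2$, and suppose that $\{\cdot,H_2\}_0$ is injective on the polynomials with zero torus average. For every $k\geq2$, there are a local Poisson diffeomorphism $\Phi$ fixing $z_0$, an invariant polynomial $\mathsf H$ with the same $S$ and $\xi$ as $H$, and smooth functions $H_r\to H$ in $C^k$, such that $H_r$ has the $2$-jet of $H$ at $z_0$ and $H_r\circ\Phi=\mathsf H$ near $z_0$. If $H$ is robustly stable, so is $\mathsf H$ when $k$ is large.
\end{lemma}

\section{Structure-preserving kernel certificates of stability}\label{cert}

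\subsection{The certification problem}

Fix a Riemannian metric on $P$ and a relatively compact open set $\Omega\ni z_0$ with smooth, possibly empty, boundary. In \eqref{data}, the $\mathbf Z^{(i)}$ are IID with a law $\mu_{\mathbf Z}$ on $\Omega$ whose density is bounded above and away from zero. Given these points, the $\boldsymbol\eps^{(i)}$ are independent centered Gaussian tangent vectors with covariance $\sigma^2I_d$, $\sigma>0$. Let $K$ be a kernel whose RKHS $\mathcal H_K$ is $H^s(\Omega)$, with an equivalent norm and $s>d/2+2$. For a fixed $R>0$, the unknown Hamiltonian belongs to
\[
\mathcal B:=\{H\in\mathcal H_K\cap\mathcal E\mid\|H\|_{\mathcal H_K}<R\}.
\]

\begin{definition}
A {\bfi certificate of level} $\alpha\in(0,1)$ is a sequence of tests $\varphi_N\in\{0,1\}$ such that $\mathbb P_H(\varphi_N=1)\leq\alpha$ for all $N$ and all unstable $H\in\mathcal B$. It {\bfi certifies} $H$ if $\mathbb P_H(\varphi_N=1)\to1$. A Hamiltonian is certifiable if some certificate of level $\alpha$ certifies it.
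\end{definition}

\subsection{The kernel certificate}

We use the estimator of \cite{HOY},
\begin{equation}\label{est}
\widehat h:=\mathop{\arg\min}_{h\in\mathcal H_K}\ \frac1N\sum_{i=1}^N\|X_h(\mathbf Z^{(i)})-\mathbf X^{(i)}\|^2+\lambda\|h\|_{\mathcal H_K}^2,\qquad\lambda=\frac1N .
\end{equation}
The next lemma is proved in Appendix \ref{appEst}.

\begin{lemma}\label{rate}
Let $a_j=(2j+d)/(2s-2)<1$ for $j=0,1$. There are events, depending only on the $\mathbf Z^{(i)}$ and with probability tending to one, on which
\[
\mathbb E_{\boldsymbol\eps}\big|\nabla^j(X_{\widehat h}-X_H)(z)\big|^2\leq CN^{a_j-1}\quad\text{for all }z\in\Omega,\ H\in\mathcal B,\ j=0,1 .
\]
\end{lemma}

We can hence choose $r_N\in(0,\infty]$ with $r_N\to0$ such that $\sup_{H\in\mathcal B}\mathbb P_H(\|X_{\widehat h}-X_H\|_{L^2}>r_N)$ is at most $\alpha$ and tends to zero. The {\bfi kernel certificate} accepts when
\begin{equation}\label{test}
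\inf\big\{\|X_{\widehat h}-X_h\|_{L^2(\mu_{\mathbf Z})}\mid h\in\mathcal B\text{ unstable}\big\}>r_N .
\end{equation}
It has level $\alpha$ by construction. The following proposition adapts the known relation between testability and topology \cite{DP,GK} to the presence of Casimirs.

\begin{proposition}\label{top}
Let $H\in\mathcal B$.
\begin{description}
\item[(i)] If all $C^2$-close elements of $\mathcal E$ are stable, then \eqref{test} certifies $H$.
\item[(ii)] If $H$ is an $H^s$-limit of unstable elements of $\mathcal E$, then every certificate of level $\alpha$ satisfies $\mathbb P_H(\varphi_N=1)\leq\alpha$ for all $N$.
\end{description}
\end{proposition}

\begin{proof}
For (i), it suffices to exclude unstable $h_j\in\mathcal B$ with $X_{h_j}\to X_H$ in $L^2$. By compact embedding, a subsequence would converge in $C^2(\overline\Omega)$ to some $h$, and $X_{h-H}=0$. The functions $h_j-(h-H)$ would be unstable and converge to $H$ in $C^2$, a contradiction. For (ii), the Kullback--Leibler divergence between the laws of the data under $H$ and $H'$ is
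\begin{equation}\label{KL}
\frac N{2\sigma^2}\|X_H-X_{H'}\|_{L^2(\mu_{\mathbf Z})}^2 .
\end{equation}
By Pinsker's inequality, $H\mapsto\mathbb P_H(\varphi_N=1)$ is continuous, and (ii) follows.
\end{proof}

\begin{remark}[{\bf The need for structure}]\normalfont
If $n\geq1$, then $DX_H(z_0)$ has an eigenvalue with nonnegative real part. Adding a cutoff of the field $\eps z$ makes $z_0$ unstable. The proof of (ii) thus shows that no such equilibrium is certifiable within an open Sobolev ball of arbitrary vector fields vanishing at $z_0$.
\end{remark}

\subsection{The solution of the certification problem}

\begin{theorem}[{\bf Characterization of certifiable equilibria}]\label{main}
Let $H\in\mathcal B$ and $\alpha\in(0,1)$.
\begin{description}
\item[(i)] Suppose that the transverse structure is linearizable. If $n\geq3$, then $H$ is certifiable if and only if {\rm(D)} and {\rm(C)} hold. Condition {\rm(C)} is also necessary when $n=2$.
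\item[(ii)] Suppose that the transverse structure is conservative and $n>4s-2d$. Then $H$ is certifiable if and only if it is robustly confining.
\end{description}
Under the sufficient conditions, $H$ is certified by \eqref{test}. When a necessary condition fails, no certificate of level $\alpha$ accepts $H$ with probability larger than $\alpha$, for any $N$.
\end{theorem}

\begin{proof}
Sufficiency follows from Propositions \ref{suff} and \ref{top}(i). Conditions (D) and (C) involve only the $2$-jet at $z_0$, and $H$ is an $H^s$-limit of smooth functions with the same $2$-jet. Necessity therefore follows from Proposition \ref{top}(ii) and Theorems \ref{linear} and \ref{general} below.
\end{proof}

We say that $H$ has {\bfi margin} $\kappa>0$ if $S\geq\kappa I$ or $S\leq-\kappa I$.

\begin{proposition}[{\bf Optimal sample size}]\label{size}
Let the transverse structure be linearizable, with $\h$ compact and $n\geq1$. Let $\alpha<1/2$ and $\gamma=(2s-2)/(s-2-d/2)$. There are $c,C>0$ with the following property for small $\kappa$. If $N\geq C\kappa^{-\gamma}$, a test of level $\alpha$ based on \eqref{est} accepts every $H\in\mathcal B$ of margin $\kappa$ with probability at least $1-\alpha$. If $N\leq c\kappa^{-\gamma}$, no test of level $\alpha$ does so.
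\end{proposition}

\begin{proof}
Let $\widehat S=\partial_x^2\widehat h(z_0)$. By Lemma \ref{rate}, $\|\widehat S-S\|\leq C_1N^{-1/\gamma}$ with probability at least $1-\alpha$ for large $N$. Accept when $\widehat S$ is definite with margin larger than $C_1N^{-1/\gamma}$. Since (C) is automatic, Proposition \ref{suff} gives the first claim.

For the second, let $H$ be a fixed cutoff of $\frac12\kappa q_1^2+\frac12c_0(|x|^2-q_1^2)$, with $c_0$ so small that $\|H\|_{\mathcal H_K}<R/2$. Let $H'=H-\kappa q_1^2\vartheta(z/\delta)$, where $\vartheta$ is a bump function equal to one near $0$. Then $H'$ has a saddle and is unstable. We have $\|H'-H\|_{\mathcal H_K}\leq C\kappa\delta^{2+d/2-s}$, which is less than $R/2$ for $\delta=C_2\kappa^{1/(s-2-d/2)}$ with $C_2$ large. The divergence \eqref{KL} is at most $CN\kappa^2\delta^{d+2}\leq C'N\kappa^\gamma$, and Pinsker's inequality concludes the proof.
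\end{proof}

\section{Converse energy--Casimir theorems}\label{converse}

\subsection{Linearizable transverse structures}

\begin{theorem}[{\bf Converse in the $C^\infty$ topology}]\label{linear}
Let the transverse structure be linearizable and let $H$ be robustly stable. If $n\geq2$, then {\rm(C)} holds. If $n\geq3$, then {\rm(D)} holds as well. Thus, for $n\geq3$, robust stability is equivalent to {\rm(D)} and {\rm(C)}.
\end{theorem}

The necessity of (D) is a symplectic statement that is essentially due to Douady \cite{Dou}; it comes out of our argument at no extra cost. To prove (C), we reduce the problem to four Lie algebras and produce a drift in each. The drift is supplied by the following form of Arnold's mechanism \cite{Arn,Dou}, proved in Appendix \ref{appDrift}.

\begin{lemma}[{\bf Drift along a resonance}]\label{drift}
Let $h(p,Y)$ be a smooth function of the actions $(p,Y)\in\R\times\R^2$, with conjugate angles $(\psi,\phi)\in\T^3$. Let $\Gamma\subset\R^2$ be a compact embedded arc and $p_0$ a smooth function near $\Gamma$, with $\partial_ph=0$ and $\partial_p^2h\neq0$ on its graph. Suppose that $\Gamma$ has nonvanishing curvature and lies in a regular level curve of $h_0(Y):=h(p_0(Y),Y)$. Let $D'$ be a neighborhood of the graph of $p_0|_\Gamma$. For all $\ell$ and $\eps>0$, there is $F\in C_c^\infty(D'\times\T^3)$ with $\|F\|_{C^\ell}<\eps$ such that an orbit segment of $h+F$ stays in $D'\times\T^3$ and takes $Y$ from within $\eps$ of a prescribed end of $\Gamma$ to within $\eps$ of the other.
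\end{lemma}

\noindent{\bf Channels.}\quad Let $\J=(J_1,J_2,J_3)$ be commuting polynomials that vanish at $z_0$ and generate a linear $\T^3$-action preserving $H$. A {\bfi channel} over a convex open set $D\subset\R^3$ is an invariant submanifold $\Sigma$ of a symplectic leaf such that $\J:\Sigma\to D$ is a principal $\T^3$-bundle and $X_H$ is tangent to its fibers. The fibers are isotropic and the $\mathbf dJ_i$ are independent on $\Sigma$, so $\Sigma$ is symplectic. Since $D$ is convex, $\Sigma\simeq D\times\T^3$ has action--angle coordinates, and $H|_\Sigma$ is a function of $\J$.

Perturbations with compact support in $\Sigma$ extend to $P$. Choose a complement of $T\Sigma$ in $TP|_\Sigma$ that contains its symplectic orthogonal in the leaf. Pull back by a corresponding tubular projection and cut off. The Hamiltonian field of the extension agrees on $\Sigma$ with the original one. For a fixed support and cutoff, the extension is continuous in every $C^\ell$ norm.

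\begin{proposition}\label{channel}
Suppose that there are a smooth function $h$ near $0\in\R^3$ with $h(0)=0$, an open coordinate octant $\mathcal O$, and constants $\rho,C$ such that:
\begin{description}
\item[(a)] the linear form $\omega=\mathbf dh(0)$ takes both signs on $\mathcal O$;
\item[(b)] over each convex open $D\Subset\mathcal O\cap\BB_\rho$ there is a sequence of channels on which $|z|^2\leq C|\J|$ and whose restricted Hamiltonians converge to $h$ in $C^\infty(D)$.
\end{description}
Then $H$ is not robustly stable.
\end{proposition}

\begin{proof}
Adding a small polynomial in $\J$ to $H$ does not change the channels. We may hence assume that $\omega$ is rational, and choose a rational $e\in\mathcal O\cap\ker\omega$. We may also assume that $M=\nabla^2h(0)$ is rational and nondegenerate on $\ker\omega$, with $M(e,e)\neq0$. Let $k\in\ker\omega$ be a primitive integer vector with $M(k,e)=0$. Then $M(k,k)\neq0$.

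Make a $GL(3,\mathbb Z)$ change of actions so that $k$ becomes the direction of $p$. Near $0$, the equation $\partial_ph=0$ defines a graph $p=p_0(Y)$. The equations $h=\partial_ph=0$ define a curve tangent to $e$, whose projection to the $Y$-plane has nonzero curvature because $M(e,e)\neq0$. Fix a short arc of this curve that issues from $0$ and otherwise lies in $\mathcal O\cap\BB_\rho$.

For each large $j$, remove from this arc its initial portion of length $1/j$. The hypotheses of Lemma \ref{drift} hold on the remaining compact arc and persist under small changes of the function and of the energy. By (b), they hold in a channel $\Sigma_j$, on a nearby arc of energy $E_j>0$. We choose $E_{j+1}<E_j/4$. Apply the lemma with a thin neighborhood $D'$ and extend the perturbation to a function $F_j$ on $P$. We can arrange that the drifting orbit and the support of $F_j$ lie in $\{|H-E_j|<E_j/2\}$, and that $\|F_j\|_{C^{\ell+j}}<2^{-j}\eps$, where $\ell$ and $\eps$ are arbitrary.

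These energy windows are disjoint. Hence $\sum_jF_j$ is smooth, small, and flat at $z_0$, and all the drifting orbits are orbits of $H+\sum_jF_j$. Their initial points tend to $z_0$, since $|z|^2\leq C|\J|$. Their final points stay a fixed distance away.
\end{proof}

\noindent{\bf Reduction to four Lie algebras.}\quad We may perturb a robustly stable Hamiltonian freely. In particular, we can make the eigenvalues of its linearization on the leaf simple and nonzero. They are then imaginary, so in suitable coordinates $\frac12S(x,x)=\sum_j\omega_jI_j$. Fix $n\geq2$. Call $\h$ {\bfi admissible} if there is a robustly stable Hamiltonian on $\R^{2n}\times\h^*$ for which $\ad_\xi$ has imaginary spectrum.

\begin{lemma}\label{four}
If a noncompact Lie algebra is admissible, then so is one of
\[
\mathfrak{sl}(2,\R),\qquad\mathfrak{se}(2),\qquad\mathfrak{se}(3),\qquad\mathfrak{su}(2)\ltimes\mathbb C^2 .
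\]
\end{lemma}

\begin{proof}
Let $\h$ be noncompact, admissible, and of least dimension. By Remark \ref{restr}, its proper quotients are compact. For $\xi'$ near $\xi$, robust stability forces the eigenvalues of $\ad_{\xi'}$ to have nonnegative real part. The linear function $\operatorname{Tr}\ad_{\xi'}$ thus has a local minimum at $\xi$ and vanishes identically. It follows that $\ad_{\xi'}$ has imaginary spectrum for all $\xi'$ near $\xi$.

We can therefore take $\xi$ regular. The generalized kernel $\mathfrak c$ of $\ad_\xi$ is a Cartan subalgebra, and its roots are imaginary-valued linear forms. Let $\Lambda$ be the group that they generate. The generalized root spaces grade $\h_{\mathbb C}$ by $\Lambda$, so the torus $T=\operatorname{Hom}(\Lambda,S^1)$ acts on $\h$ by automorphisms, with $\h^T=\mathfrak c$. Move $\xi\in\mathfrak c$ and $\omega$ slightly, so that
\begin{equation}\label{nonres}
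ik\cdot\omega\neq\chi(\xi)\quad\text{for all }(k,\chi)\in(\mathbb Z^n\times\Lambda)\setminus\{0\}.
\end{equation}
On polynomials of character $(k,\chi)$, the only eigenvalue of $\{\cdot,H_2\}_0$ is $ik\cdot\omega-\chi(\xi)$. By Lemma \ref{NF}, we may take $H$ invariant under $\T^n\times T$. By Remark \ref{restr} and minimality,
\begin{equation}\label{min}
\text{for every closed subgroup }A\subset T,\ \h^A\text{ is compact or equal to }\h .
\end{equation}

Suppose that $\h=\mathfrak c$. Then $\h$ is nilpotent and nonabelian. Its quotient by a central line $\R e$ is compact and nilpotent, hence abelian, so $[\h,\h]=\R e$. Take $\xi$ noncentral and $\eta$ with $[\eta,\xi]=e$. By \eqref{LP}, $\langle\nu,e\rangle$ is conserved, and $\frac d{dt}\langle\nu,\eta\rangle\geq\frac12\langle\nu,e\rangle$ near $z_0$ when $\langle\nu,e\rangle>0$. This contradicts stability. So $\mathfrak c\neq\h$, and $\mathfrak c$ is abelian by \eqref{min}.

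Suppose that $\h$ is semisimple. For each root $\chi$, the algebra $\h^{\ker\chi}$ is the sum of an abelian algebra and either $\mathfrak{su}(2)$ or $\mathfrak{sl}(2,\R)$. If only $\mathfrak{su}(2)$ occurred, the Killing form would be negative definite. Hence \eqref{min} gives $\h=\mathfrak{sl}(2,\R)$.

In the remaining case, $\h$ has a minimal nonzero abelian ideal $\mathfrak a$. It is an irreducible module over the compact algebra $\mathfrak k=\h/\mathfrak a$. If this module were trivial, the radical $\mathfrak r$ would satisfy $[\h,[\h,\mathfrak r]]=0$. Then $\mathfrak r\subset\mathfrak c$ would be abelian and would commute with a Levi factor, making $\h$ compact. So the module is nontrivial. The cohomology of a reductive algebra with values in a nontrivial irreducible finite-dimensional module vanishes \cite[Theorem 10]{HS}, and hence $\h=\mathfrak k\ltimes\mathfrak a$.

An algebra with a noncentral abelian ideal is noncompact. By minimality, $\mathfrak k$ therefore acts faithfully on $\mathfrak a$. The image $\mathfrak t$ of $\mathfrak c$ is a Cartan subalgebra of $\mathfrak k$, and it acts semisimply on $\mathfrak a$. For every nonzero weight $\chi$ of $\mathfrak a$, the algebra $\h^{\ker\chi}$ has the noncentral abelian ideal $\mathfrak a^{\ker\chi}$. By \eqref{min}, all roots lie in $\mathbb Z\chi$. The nonzero weights of $\mathfrak a$ are thus $\pm\chi$, and faithfulness gives $\dim\mathfrak t=1$. Either $\mathfrak k=\R$ and $\mathfrak a=\R^2$, or $\mathfrak k=\mathfrak{su}(2)$ and $\mathfrak a$ is $\R^3$ or $\mathbb C^2$.
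\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Stability gives $\h_-=0$, and $\h_0\simeq\h/\h_+$ is admissible by Remark \ref{restr}. To prove (C), we show that none of the algebras in Lemma \ref{four} is admissible.

Suppose that one is. Let $J_3\in\h$ generate its standard rotation subalgebra, scaled so that the action on $\h^*$ has minimal period $2\pi$. After a perturbation and an inner automorphism, $\xi$ commutes with $J_3$ and has a nonzero component $\omega_3$ along it. For the semidirect products, this is achieved by rotating the $\mathfrak k$-component of $\xi$ and then conjugating by a translation. Impose \eqref{nonres}, apply Lemma \ref{NF}, and restrict to $I_3=\dots=I_n=0$. We obtain a robustly stable polynomial $H$ that is invariant under the torus generated by $\J=(I_1,I_2,J_3)$.

Let $\mathcal O=\{J_1>0,\,J_2>0,\,\omega_1\omega_3J_3<0\}$. In each case below, $\mathbf dh(0)=(\omega_1,\omega_2,\omega_3)$, so hypothesis (a) of Proposition \ref{channel} holds. To verify (b), we use that $X_H$ is tangent to the torus orbit at every critical point of $H$ on a regular level set of $\J$ in a leaf.

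\smallskip\noindent{\bf The case $\mathfrak{sl}(2,\R)$.} There are coordinates $\nu=(J_3,v)\in\R\times\mathbb C$ with Casimir $J_3^2-|v|^2$, and $H$ is a polynomial in $\J$ and $|v|^2$. A half of the cone $|v|=|J_3|$ provides the channels, and $h$ is obtained by substituting $|v|^2=J_3^2$.

\smallskip\noindent{\bf The case $\mathfrak{se}(2)$.} Again $\nu=(J_3,v)$, now with Casimir $|v|^2$. The cylinders $|v|=r$, $r\to0$, provide the channels, and $h=H|_{v=0}$.

\smallskip
In the other two cases, write $\nu=(\Pi,v)$ with $\Pi=(u,J_3)\in\mathfrak{su}(2)^*$, $u\in\R^2$, and $v\in\mathfrak a^*$. Then $H=H(\J,u,v)$, and we put $h(\J)=H(\J,0,0)$. Invariance gives $\partial_uH(\J,0,0)=0$. After adding a small multiple of $|u|^2$, the matrix $\partial_u^2H(\J,0,0)$ is invertible for $\J$ in a small ball.

\smallskip\noindent{\bf The case $\mathfrak{se}(3)$.} Consider the leaf $\{|v|=r,\ \Pi\cdot v=0\}$. For fixed $J_3\neq0$, a local slice for the circle action is parametrized by small $u$, with
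\[
v=r\,\frac{(1,0,-u_1/J_3)}{|(1,0,-u_1/J_3)|}.
\]
On this slice, $H$ is a smooth function of $(\J,u,r)$. At $r=0$ it has a nondegenerate critical point at $u=0$. The implicit function theorem continues this point to small $r$, smoothly in $\J\in\overline D$. The torus orbits of these points form the required channels.

\smallskip\noindent{\bf The case $\mathfrak{su}(2)\ltimes\mathbb C^2$.} The sets $\{|v|=r\}$ are leaves, because $SU(2)$ acts freely and transitively on spheres. Give $\mathfrak a^*$ the complex structure in which the circle acts by scalars. The half-turn fixes $u$, so $H$ is even in $v$. Solve $\partial_uH=0$ for $u=O(|v|^2)$ and substitute. The result is
\[
\widetilde H(\J,v)=h(\J)+\mathsf q_{\J}(v)+O(|v|^4),
\]
where the Hermitian form $\mathsf q_{\J}$ is the quadratic part of $H(\J,0,\cdot)$. After a perturbation, it has distinct eigenvalues for small $\J$. The function $r^{-2}(\widetilde H(\J,rw)-h(\J))$ of $w\in S^3/S^1$ extends smoothly to $r=0$, where it has a unique and nondegenerate minimum. Continuing this minimum to small $r$ gives the channels.

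\smallskip
In all four cases, $|z|^2\leq C|\J|$ on the channels, with $C$ independent of $D$, once $r$ is small in terms of $D$. Proposition \ref{channel} contradicts robust stability, and (C) follows.

Finally, let $n\geq3$ and suppose that (D) fails. Restrict to the leaf and perturb so that the $\omega_j$ are rationally independent and, after relabeling, $\omega_1\omega_2<0$. Apply Lemma \ref{NF} and set $I_4=\dots=I_n=0$. The result is a robustly stable polynomial $h(I_1,I_2,I_3)$, which contradicts Proposition \ref{channel} for the positive octant.
\end{proof}

\subsection{Conservative transverse structures}

\begin{theorem}[{\bf Converse in finite differentiability}]\label{general}
Let the transverse structure be conservative. Let $\mathcal X$ be $H^s(\Omega)$, with $s>d/2+2$ and $n>4s-2d$, or $C^k(\overline\Omega)$, with $k\geq2$ and $n>2k$. Then the interior of the set of stable Hamiltonians in $\mathcal X\cap\mathcal E$ consists exactly of the robustly confining ones.
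\end{theorem}

It is classical that a volume-preserving drift does not obstruct controllability \cite{Lob}. We need a quantitative version, in which controls of size $1/m$ succeed in time $O(m)$. Let $\vol$ be the invariant measure, and take $\rho$ so small that it is defined on $\BB_{4\rho}\subset\h^*$.

\begin{lemma}[{\bf Escape in linear time}]\label{control}
Let $\widetilde W\in C_c^\infty(\BB_{4\rho})$ and $0<\eps<\rho$. Suppose that a path in one leaf joins $\BB_\eps$ to $\partial\BB_{2\rho}$ within $\{\widetilde W>0\}$. For every integer $m\geq1$, there are $L\leq Cm$ and smooth curves $\nu:[0,L]\to\BB_{4\rho}$ and $a:[0,L]\to\h$ such that
\begin{equation}\label{ctrl}
\nu'=B_\perp^\sharp(a-\mathbf d\widetilde W),\qquad|\nu(0)|<\eps,\qquad|\nu(L)|\geq\rho,\qquad\widetilde W(\nu)\geq c>0 .
\end{equation}
The curve $a$ vanishes near $0$ and $L$. The constants $c,C$, and bounds for $\nu$, $ma$, and each of their derivatives, can be chosen independently of $m$.
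\end{lemma}

\begin{proof}
Smooth the path, lift its velocity through $B_\perp^\sharp$, and cut off the resulting linear functions. This gives a Hamiltonian $G_t$, compactly supported in $\{\widetilde W>0\}$, whose isotopy $f_t$, $0\leq t\leq1$, carries the initial point along the path. Choose a neighborhood $V\Subset\BB_\eps\cap\{\widetilde W>0\}$ of that point with $f_1(V)\cap\BB_\rho=\emptyset$. Put $g_0=\mathrm{id}$ and $g_i=f_{i/m}\circ f_{(i-1)/m}^{-1}$ for $1\leq i\leq m$. Let $\Psi_t$ be the flow of $-\widetilde W$, and define
\[
U_0=V,\qquad U_{l+1}=V\cup\bigcup_{i=0}^m\Psi_{2\pi}(g_iU_l).
\]
Suppose that $U_l\subset\BB_\rho$. Since $f_1=g_m\circ\dots\circ g_1$ and the measure is invariant,
\[
\vol(V)\leq\vol(f_1U_l\setminus U_l)\leq\sum_{i=1}^m\vol(g_iU_l\setminus U_l).
\]
One term of the sum is at least $\vol(V)/m$, so $\vol(U_{l+1})\geq\vol(U_l)+\vol(V)/m$. The measure is finite, and hence this can happen only $O(m)$ times. Some point of $V$ is thus taken out of $\BB_\rho$ by $O(m)$ maps of the form $\Psi_{2\pi}\circ g_i$.

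Let $b:[0,2\pi]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $2\pi$. For $i\geq1$, the map $\Psi_{2\pi}\circ g_i$ is generated by $-\widetilde W+u_t$, where
\[
u_t=m^{-1}b'(t)\,G_{(i-1+b(t))/m}\circ\Psi_{-t}.
\]
For $i=0$, take $u_t=0$. Concatenate these Hamiltonians and put $a(t)=\mathbf du_t(\nu(t))$. The derivative bounds follow from the formula. All the $u_t$ are supported in one compact subset of $\{\widetilde W>0\}$, and $\widetilde W$ is conserved outside it. This gives the last inequality in \eqref{ctrl}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Robustly confining Hamiltonians lie in the interior of the stable set. Let $H$ not be robustly confining. We approximate it by unstable Hamiltonians. If (D) fails, it suffices to smooth $H$, keeping its $2$-jet, and apply Theorem \ref{linear} to the leaf. Otherwise we may assume $S>0$, since $(-B,-H)$ has the same dynamics as $(B,H)$.

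\medskip\noindent{\bf Step 1: Normalization.} Call a function that vanishes at $z_0$ {\bfi leaky} if there is $\rho_0>0$ such that, for every $\eps>0$, some path in one leaf joins $\BB_\eps$ to $\partial\BB_{\rho_0}$ and the function is less than $\eps$ along it. We can always decrease $\rho_0$ and stop the paths at their first exit. Hence this property depends only on the germ, is inherited by smaller functions, and is invariant under local Poisson diffeomorphisms. Hamiltonians that are not confining are leaky.

Take a leaky $H'\in\mathcal E$ that is $C^2$-close to $H$. Subtract a small positive definite quadratic form in $z$ from its Taylor polynomial of degree two. We choose this form so that, for the new frequencies $\omega$ and all $l\in\mathbb Z^n\setminus\{0\}$, the number $il\cdot\omega$ is not an integer combination of eigenvalues of $\ad_\xi$. Every smooth function with the resulting $2$-jet is at most $H'$ near $z_0$, and so is leaky. Such a function can be chosen close to $H$ in $\mathcal X$, by smoothing $H$ and correcting its jet. Lemma \ref{NF} applies with the torus $\T^n$. We may thus assume that $H$ is leaky and that, near $z_0$,
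\[
H=\mathsf h(I_1,I',\nu),\qquad I'=(I_2,\dots,I_n),
\]
where $\mathsf h$ is a polynomial with $\partial_{I_j}\mathsf h\geq c>0$ for all $j$.

\medskip\noindent{\bf Step 2: Controlled escape.} Where $H<\eps$, we have $\mathsf h(0,0,\nu)<\eps$ and $c|x|^2\leq\eps+C|\nu|$. Project the paths to $\h^*$. For a small fixed $\rho$ and any sequence of small $\eps_j\downarrow0$, we obtain leafwise paths in $\overline\BB_{2\rho}$ from $\BB_{\eps_j}$ to $\partial\BB_{2\rho}$ on which $\mathsf h(0,0,\nu)<\eps_j$. Choose $I'_j\in(0,\eps_j)^{n-1}$, with strictly decreasing norms, so that $\mathsf h(0,I'_j,\nu)<\eps_j$ on the $j$th path. For $\rho$ small, the equation
\[
\mathsf h(W(\nu),I'_j,\nu)=\eps_j
\]
defines a smooth function $W$ on $\BB_{4\rho}$, which is positive on that path. From now on, constants may depend on $j$ but not on $m$.

Apply Lemma \ref{control} to the product $\widetilde W$ of $W$ and a cutoff with values in $[0,1]$ that equals one on $\BB_{3\rho}$. Let $\beta\in\R^{n-1}$ be a small parameter. Lift the curve $\nu(t)$ to $P$ by
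\begin{equation}\label{lift}
\theta_1=t,\qquad I_1=W(\nu(t)),\qquad I'=I'_j,\qquad\theta'(t)=\int_0^t\frac{\partial_{I'}\mathsf h+\beta}{\varpi}\,dt',
\end{equation}
where $\theta'=(\theta_2,\dots,\theta_n)$ and $\varpi=\partial_{I_1}\mathsf h$ along the curve. All actions are bounded away from zero. The curve $y(t)=(I_1,I',\theta',\nu)(t)$ has derivatives bounded uniformly in $m$ and $\beta$.

\medskip\noindent{\bf Step 3: The clock.} Take $\beta$ uniformly distributed in a fixed, arbitrarily small cube. If $|t-t'|\geq2\pi$, the coefficient of $\beta$ in $\theta'(t)-\theta'(t')$ is a scalar bounded away from zero. This difference therefore has a bounded density on $\T^{n-1}$. Take a union bound over a $\delta$-net of $O(m/\delta)$ times and over the $O(m)$ shifts by multiples of $2\pi$. It shows that
\begin{equation}\label{sep}
\operatorname{dist}(y(t),y(t'))>2\delta\quad\text{whenever }t-t'\in2\pi\mathbb Z\setminus\{0\},
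\end{equation}
except with probability $Cm^2\delta^{n-2}$. Put $\delta=c_jm^{-2/(n-2)}$, with $c_j$ so small that this probability is less than $2^{-j-1}$.

\medskip\noindent{\bf Step 4: The autonomous perturbation.} Let $\vartheta$ be a bump function supported in the unit ball and equal to one near $0$. Define
\begin{equation}\label{F}
F_j(\theta_1,y)=\sum_{t\in[0,L],\ t\equiv\theta_1\,(\mathrm{mod}\,2\pi)}\varpi(t)\,\langle\nu-\nu(t),a(t)\rangle\,\vartheta\Big(\frac{y-y(t)}\delta\Big).
\end{equation}
Under \eqref{sep}, the terms have disjoint supports. Their derivatives of order $\ell$ are $O(m^{-1}\delta^{1-\ell})$, and the support of $F_j$ has volume $O(m\delta^{d-1})$. Interpolating between integer orders, we get
\[
\|F_j\|_{C^k}\leq Cm^{-1+\frac{2k-2}{n-2}},\qquad\|F_j\|_{H^s}\leq Cm^{-\frac12}\delta^{\frac{d+1}2-s}\leq C'm^{-\frac12+\frac{2s-d-1}{n-2}} .
\]
By the hypothesis on $n$, the exponent corresponding to $\mathcal X$ is negative. Choose $m=m_j$ so large that these bounds have an arbitrarily small sum, and that the sets $\{|I'-I'_j|\leq\delta\}$ are disjoint. By Step 3, one value of $\beta$ satisfies \eqref{sep} for all $j$. Put
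\[
H^*=H+\beta\cdot I'+\sum_jF_j,
\]
where the second term is cut off outside a fixed neighborhood containing the curves. Then $H^*\in\mathcal E$ is close to $H$ in $\mathcal X$.

On the $j$th curve, $\partial_\nu F_j=\varpi a$ and $\partial_{\theta_1}F_j=-\varpi\langle\nu',a\rangle$, and the other first derivatives of $F_j$ vanish. Also $\partial_\nu\mathsf h=-\varpi\,\mathbf dW$. Hamilton's equations for $H^*$ there read
\[
\dot\theta_1=\varpi,\quad\dot\theta'=\partial_{I'}\mathsf h+\beta,\quad\dot I'=0,\quad\dot\nu=\varpi B_\perp^\sharp(a-\mathbf dW),\quad\dot I_1=\varpi\langle\nu',a\rangle .
\]
While $|\nu|<3\rho$, equation \eqref{ctrl} and skew-symmetry give $\langle\nu',a\rangle=\langle\nu',\mathbf dW\rangle$. The right-hand sides are then $\varpi$ times the velocity of \eqref{lift}. So this curve is a reparametrized orbit of $H^*$ at least until it reaches $|\nu|=\rho$. It starts at a point with $|I|+|\nu|=O(\eps_j)$, uniformly in $j$. Hence $H^*$ is unstable.
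\end{proof}

\section{Test examples}\label{examples}

\subsection{Compact Lie algebras and relative equilibria}

Every point in the dual of a compact Lie algebra is split and has compact isotropy. On coadjoint orbits of dimension at least six, the certifiable equilibria are therefore exactly those that pass Arnold's definiteness test (D). Proposition \ref{size} gives the required sample size.

More generally, let a Lie group $G$ act freely and properly on a symplectic manifold $M$, with an equivariant momentum map. The transverse structure of $M/G$ at a point of momentum $\mu$ is, up to sign, that of $\mathfrak g^*$ at $\mu$ \cite[Section 4.2]{PRW}. Suppose that $\mu$ is split, that $\mathfrak g_\mu$ is unimodular, and that the reduced space has dimension at least six. By Theorem \ref{linear}, {\it a relative equilibrium is robustly $G$-stable if and only if its reduced Hessian is definite and $\mathfrak g_\mu$ is compact}.

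\subsection{Underwater vehicle dynamics}

Consider the dual of $\mathfrak{so}(3)\ltimes(\R^3\times\R^3)$, with angular impulse $\Pi$, linear impulse $\mathrm Q$, and gravity direction $\Gamma$ \cite{LM,HOY}. Steady vertical motions have $\Gamma\neq0$ and $\mathrm Q$ parallel to $\Gamma$. The Poisson tensor has rank four there, so $n=2$.

Let $(e_1,e_2,e_3)$ be a local orthonormal frame that depends only on $e_3=\Gamma/|\Gamma|$. The functions
\[
\Pi\cdot e_3,\qquad\mathrm Q\cdot e_1,\qquad\mathrm Q\cdot e_2,\qquad\mathrm Q\cdot e_3,\qquad|\Gamma|
\]
commute with $e_3$ and satisfy the relations of $\mathfrak{se}(2)\oplus\R^2$. Two local coordinates of $e_3\in S^2$ commute and have independent Hamiltonian fields, so they can be taken as $q_1,q_2$ in the splitting \cite{LMV}. On $\{q=0\}$, the five functions above are then transverse coordinates. The transverse structure is thus linear, with $\h=\mathfrak{se}(2)\oplus\R^2$ unimodular and noncompact. By Theorem \ref{main}, {\it these equilibria are not certifiable for any $H\in\mathcal B$}.

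Their stability cannot be decided in the limit $N\to\infty$ either. In the open subset of $\mathcal B$ where (D) holds, unstable Hamiltonians are dense. Stable ones are dense too, since the normal forms of Lemma \ref{NF} conserve $I_1,I_2,J_3$ and the Casimirs. A pointwise consistent test would make the indicator of stability a pointwise limit of the continuous functions $H\mapsto\mathbb P_H(\varphi_N=1)$. By Baire's theorem, that indicator would have a point of continuity in this open set, which is impossible.

\subsection{A nonlinearizable singularity}

Equip $\R^3$ with the bracket $\{F,G\}=\nabla\mathcal C\cdot(\nabla F\times\nabla G)$, where $\mathcal C=\nu_1^2+\nu_2^2-\nu_3^3$. It preserves Lebesgue measure. Let $P=\R^{2n}\times\R^3$ and $S>0$. If $\xi_3>0$, then $H\geq c(|x|^2+|\nu|)$ on $\{\mathcal C=0\}$ near the origin. So $H^2+\mathcal C^2$ has a strict minimum there, and $H$ is robustly confining. If $\xi_3<0$, the curve $\nu=(t^3,0,t^2)$, $t>0$, lifts to a path in $\{H=0\}$ that tends to the origin, and $H$ is not confining.

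For $n>4s-2d$, Theorem \ref{main} shows that $H$ is certifiable exactly when $\xi_3>0$. The isotropy algebra is $\mathfrak{se}(2)$, so linearizability cannot be omitted from Theorem \ref{linear}.

\section{Conclusion}

In the two settings compared in Table \ref{tab}, noisy data certify exactly the stability that follows robustly from the conservation of energy and of the leaves, together with transverse contraction. Structure-preserving kernel regression attains this limit.

The results have several restrictions. They prove that unstable Hamiltonians are dense outside the certifiable set, and not that they are generic. They do not cover analytic hypothesis classes, such as balls in the RKHS of a Gaussian kernel. Some condition on the leaf dimension is needed: for $n=2$, KAM theory gives robustly stable indefinite equilibria \cite{AKN}, and for $n=0$, the origin of $\mathfrak{se}(2)^*$ can be robustly stable \cite[Example 3.9]{PRW}. We do not know whether Theorem \ref{general} holds in the $C^\infty$ topology for leaves of a fixed dimension.

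\begin{table}[h]\centering\small
\caption{Comparison of the two converse theorems}\label{tab}
\medskip
\begin{tabular}{l|l|l}\hline
Transverse structure&Linearizable&Conservative\\\hline
Perturbations&$C^\infty$-small&$C^k$-small or $H^s$-small\\
Leaf dimension $2n$&$n\geq3$&$n>2k$ or $n>4s-2d$\\
Criterion&(D) and (C)&Robust confinement\\
Escape mechanism&Drift along a resonance&Volume growth and a clock\\\hline
\end{tabular}
\end{table}

\appendix
\section{Appendices}

\subsection{The proof of Lemma \ref{NF}}\label{appNF}

Give $x$ weight one and $\nu$ weight two. The bracket of polynomials of weights $w$ and $w'$ has a Taylor series of weight at least $w+w'-2$, and its part of that weight is their bracket $\{\cdot,\cdot\}_0$. The operator $\{\cdot,H_2\}_0$ preserves weights and commutes with the torus. It is hence invertible on the polynomials of each weight with zero average.

Suppose that the noninvariant terms of $H$ start at weight $w\geq3$. Choose $G$ of weight $w$ such that $\{H_2,G\}_0$ cancels those of weight $w$. The field $X_G$ vanishes at $z_0$ and raises weights. Composition with its time-one map thus acts on Taylor series by the Lie series, and it removes these terms without changing the lower ones. After finitely many steps, $H\circ\Phi=\mathsf H+\mathsf R$, with $\mathsf R=O(|z|^{k+1})$. For a bump function $\vartheta$ equal to one near $0$, the function $\vartheta(z/r)\mathsf R$ is $O(r)$ in $C^k$ and has zero $2$-jet. Take $H_r=H-(\vartheta(\cdot/r)\mathsf R)\circ\Phi^{-1}$. The last claim holds because robust stability is open and depends only on the germ. \qed

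\subsection{The proof of Lemma \ref{rate}}\label{appEst}

Let $\mathsf E_zh=X_h(z)$. As in \cite{HOY}, put $Q=\int\mathsf E_z^*\mathsf E_z\,d\mu_{\mathbf Z}$ and let $Q_N$ be its empirical version. Since $\|X_h\|_{H^{s-1}}\leq C\|h\|_{\mathcal H_K}$, the Gagliardo--Nirenberg inequality gives
\begin{equation}\label{GN}
\|X_h\|_{C^j}^2\leq C\|X_h\|_{L^2}^{2(1-a_j)}\|h\|_{\mathcal H_K}^{2a_j}\leq C'\lambda^{-a_j}\langle(Q+\lambda)h,h\rangle .
\end{equation}
We use the operator Bernstein inequality \cite{Min,Tro} in the following form. If $T_i$ are IID positive operators with $\operatorname{Tr}T_i\leq b$, $b\geq1$, and $\|\mathbb ET_1\|\leq1$, then $\|N^{-1}\sum_iT_i-\mathbb ET_1\|>1/2$ has probability at most $Cbe^{-cN/b}$. Apply it to
\[
T_i=(Q+\lambda)^{-1/2}\mathsf E_{\mathbf Z^{(i)}}^*\mathsf E_{\mathbf Z^{(i)}}(Q+\lambda)^{-1/2}.
\]
By \eqref{GN}, we can take $b=CN^{a_0}$. Thus $Q+\lambda\leq2(Q_N+\lambda)$ with probability tending to one. The normal equations of \eqref{est} give
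\[
\widehat h-H=(Q_N+\lambda)^{-1}\Big(-\lambda H+\frac1N\sum_i\mathsf E_{\mathbf Z^{(i)}}^*\boldsymbol\eps^{(i)}\Big).
\]
Hence, for every $f\in\mathcal H_K$,
\[
\mathbb E_{\boldsymbol\eps}\langle f,\widehat h-H\rangle^2\leq\Big(\lambda R^2+\frac{\sigma^2}N\Big)\langle(Q_N+\lambda)^{-1}f,f\rangle=\frac{R^2+\sigma^2}N\sup_{h\neq0}\frac{\langle f,h\rangle^2}{\langle(Q_N+\lambda)h,h\rangle}.
\]
Let $f$ represent a component of $h\mapsto\nabla^jX_h(z)$ and apply \eqref{GN}. \qed

\subsection{The proof of Lemma \ref{drift}}\label{appDrift}

Replacing $h$ by $-h$ reverses time and exchanges the ends of $\Gamma$, so we may assume $\partial_p^2h>0$. Let $E=h_0|_\Gamma$ and $e(Y)=E-h_0(Y)$.

\medskip\noindent{\bf Step 1: A return map with unbounded twist.} Fix a small $b>0$. Let $H_1=h+b(\cos\psi-1)$ near the graph of $p_0|_\Gamma$, with the added term cut off inside $D'$. Its flow conserves $Y$. The section $\{H_1=E,\ \psi=\pi,\ p>p_0(Y)\}$ has symplectic coordinates $(\phi,Y)\in\T^2\times U$, where $U$ is a small neighborhood of $\Gamma$. If $e(Y)>0$, the orbit follows the branch $p=p(\psi,Y)>p_0(Y)$ of
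\[
h(p,Y)-h_0(Y)=e(Y)+b(1-\cos\psi).
\]
On this branch, $\dot\psi=\partial_ph$ is comparable to the square root of the right-hand side. The return time $\tau(Y)$ is therefore comparable to $\log(1/e(Y))$. The return map is $(\phi,Y)\mapsto(\phi+\Delta(Y),Y)$, where
\[
\Delta(Y)=\tau(Y)\nabla h_0(Y)+\int_0^{2\pi}\frac{\partial_Yh(p,Y)-\partial_Yh(p_0(Y),Y)}{\partial_ph(p,Y)}\bigg|_{p=p(\psi,Y)}d\psi .
\]
The quotient is smooth in $(p,Y)$, because its numerator vanishes at the simple zero of its denominator. The integral thus extends continuously to $e=0$.

Let $Y$ approach $Y_*\in\Gamma$ along a normal segment in $\{e>0\}$. Since $|Y-Y_*|\tau(Y)\to0$, we have $\Delta(Y)=\tau(Y)\nabla h_0(Y_*)+\mathrm{const}+o(1)$, and $\tau$ takes all large values. If $\nabla h_0(Y_*)$ has irrational slope, $\Delta$ accumulates at every point of $\T^2$. Such $Y_*$ are dense in $\Gamma$ by the curvature hypothesis. Consequently,
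\begin{equation}\label{star}
\text{each point of }\Gamma\text{ is a limit of points }Y\text{ with }e(Y)>0\text{ and }\Delta(Y)\to0\text{ in }\T^2 .
\end{equation}

\medskip\noindent{\bf Step 2: Synchronized kicks.} The idea of kicking at a prescribed phase also appears in Herman's mechanism \cite{MS}. Let $v$ be a compactly supported vector field on $U$ whose flow traverses $\Gamma$ in unit time. The flow of $-v_1(Y)\sin\phi_1-v_2(Y)\sin\phi_2$ preserves $\{\phi=0\}$ and satisfies $\dot Y=v$ there. Fix a large $m$, and let $g$ be its time-$1/m$ map. There are distinct points $Y_0,\dots,Y_m$, running from one end of $\Gamma$ to the other, with $g(0,Y_i)=(0,Y_{i+1})$.

Fix disjoint balls around the points $(0,Y_i)$, and choose approximations $Y_i'$ as in \eqref{star}. Both $(\Delta(Y_i'),Y_i')$ and $g^{-1}(0,Y_{i+1}')$ can be made arbitrarily close to $(0,Y_i)$. Cutoffs of linear Hamiltonians in these balls then give a map $g'$ that takes the first point to the second for each $i<m$. Its Hamiltonian is as $C^\ell$-small as we wish. The return map followed by $g\circ g'$ sends $(0,Y_i')$ to $(0,Y_{i+1}')$.

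\medskip\noindent{\bf Step 3: Realization by a flow.} Near the section, use the canonical flow-box coordinates $(t,H_1,\phi,Y)$, where $t$ is the time since crossing $\{\psi=\pi\}$ and $(\phi,Y)$ are the values at the crossing. The box is independent of $m$. Let $G_t(\phi,Y)$ generate $g\circ g'$ within a fixed short interval $0<t<t_0$. It is arbitrarily $C^\ell$-small for large $m$ and good approximations $Y_i'$.

Add $\vartheta(H_1-E)G_t(\phi,Y)$ to $H_1$, where $\vartheta$ is a fixed narrow cutoff equal to one near $0$. On orbits of total energy $E$, the difference $H_1-E$ is small, so $\vartheta=1$ there. Hence $\dot t=1$, and $(\phi,Y)$ follows the flow of $G_t$. Crossing the box thus applies $g\circ g'$, and the orbit leaves it with $H_1=E$. By Step 2, an orbit passes successively through $Y_0',\dots,Y_m'$. It stays in $D'\times\T^3$ when $b$ and $U$ are small. \qed

\end{document}
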